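\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The ratio of the logistic and probit\\ regression coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
Suppose that a logistic regression and a probit regression, each with
an intercept, are fit by maximum likelihood to the same data, and that
the data are not separable. For a scalar predictor with unequal group
means, we show that the ratio of the logistic slope to the probit
slope is at least $1.4$. We give a formula for the best constant,
which is below $1.418$, and show that every larger ratio occurs. For
any number of predictors, the probit likelihood ratio statistic for
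the hypothesis that all slopes vanish is at most three times the
logistic one. The factor three is sharp and there is no reverse
bound. More generally, we find the best constants in both comparisons
for any two smooth links that satisfy a strict log-concavity
condition. If two such links differ by more than location and scale,
then any two linearly independent slope vectors are their estimates
on some common data set.
\end{abstract}

\section{Introduction}

This paper determines how much the slope of a binary regression can
change when the link function is changed and the data are not.
The main example is the pair formed by logistic and probit regression.
With an intercept and a scalar predictor, and provided that the
estimates exist, the logistic slope is always at least $1.4$ times as
large in magnitude as the probit slope.

The question comes from a theorem of \cite{owen:roed:2014}.
They proved that for any link meeting a log-concavity condition, the
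maximum likelihood estimate (MLE) of the slope has the sign of the
difference between the two group means of the predictor.
So all such links agree about the sign, on every data set where the
MLE exists. Their theorem leaves open whether the links have to agree
in any way about the size of the slope, or about the strength of the
evidence that it is not zero.

In practice a good deal of agreement is taken for granted.
Probit coefficients are converted into logistic ones by multiplying by
$1.6$ \citep{amem:1981}, by $1.7$ \citep{cami:1994}, or by
$\pi/\sqrt3$. These factors come from matching two distribution
functions, and they carry no guarantee about two estimates.
We find that half of the rule is a theorem. The ratio of the two
slopes is never below a constant $c_*$ between $1.4$ and $1.418$, and
it takes every value above $c_*$. Neither model has to be correct.

There is a similar one-sided law for the evidence, and it holds for any
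number of predictors. The probit likelihood ratio statistic against
the intercept-only model is at most three times the logistic one.
The same is then true of McFadden's $R^2$, since the two models have
the same null likelihood. The number three cannot be lowered, and the
logistic statistic can exceed the probit one by any factor.

The reason for the slope bound is a crossing property. If the logistic
curve were too flat, then the two fitted curves would cross just once.
After rescaling, every observation on one side of the crossing would
have a larger score under the logistic model than under the probit
model, and every observation on the other side a smaller one.
The two sets of likelihood equations could not both hold.
We show that for two links, an ordering of this kind is the only
obstacle to a pair of fitted curves with slopes of the same sign.

Section~\ref{sec:notation} gives notation and the two results on
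logistic and probit regression. Section~\ref{sec:proof} proves the
slope bound. Section~\ref{sec:general} treats any two smooth links
with strictly log-concave distribution and survivor functions. It
describes the pairs of fits that can come from one data set, and finds
the best constants for slopes and likelihood ratios. One consequence
is that with two or more predictors, any change between such links,
other than one of location and scale, reverses the sign of every slope
coefficient on some data set. Section~\ref{sec:three} proves the
factor three.

We end this section with some related work. \cite{ruud:1983} and
\cite{li:duan:1989} showed that population slope vectors under
different links are proportional, given a single index model and a
linearity condition on the predictors. \cite{chan:park:yan:2025} give
conditions for the factor to be positive. \cite{czad:sant:1992} study
the effect of a wrong link on inference, and \cite{cham:cox:1967}
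show how hard it is to tell logistic data from probit data.
Those results concern sampling models. The theorem of
\cite{owen:roed:2014} is the closest one we know that applies to
arbitrary data. Our tools, a separating hyperplane and conjugate
functions, are standard ones from convex analysis.

\section{Notation and basic results}\label{sec:notation}

We observe pairs $(x_i,y_i)\in\real^d\times\{0,1\}$ for
$i=1,\dots,n$. We call $y_i=1$ a success and $y_i=0$ a failure.
The proportion of successes is $\bar y$, and the mean predictors among
successes and failures are $\bar x_1$ and $\bar x_0$.

\begin{assumption}[Overlap condition]\label{as:olap}
The only affine function $A$ on $\real^d$ with
$(2y_i-1)A(x_i)\ge0$ for all $i$ is $A=0$.
\end{assumption}

This combines full rank of the design matrix with the condition of
\cite{silv:1981}. For $d=1$ it says that some success lies strictly
below some failure, and some failure lies strictly below some success.

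For a cumulative distribution function (CDF) $F$, the model
$\Pr(Y=1\mid X=x)=F(\alpha+x^\tran\beta)$ has log likelihood
\begin{equation}\label{eq:loglik}
\sum_{i=1}^n y_i\log F(\alpha+x_i^\tran\beta)
+(1-y_i)\log\bigl(1-F(\alpha+x_i^\tran\beta)\bigr).
\end{equation}
We write $(\hat\alpha_F,\hat\beta_F)$ for its maximizer, and
$\Lambda_F$ for its maximum less its maximum under $\beta=0$.
The likelihood ratio statistic is $2\Lambda_F$.
The subscript $L$ refers to the logistic CDF, and $P$ to the standard
normal CDF $\Phi$, whose density is $\phi$.

We use the following result of \cite{owen:roed:2014}. Suppose that
Assumption~\ref{as:olap} holds, that $F$ has a positive density, and
that $F$ and $1-F$ are strictly log-concave. Then $\hat\beta_F=0$ if
$\bar x_1=\bar x_0$, and otherwise
\begin{equation}\label{eq:or}
\hat\beta_F^\tran(\bar x_1-\bar x_0)>0.
\end{equation}

Three functions describe the probit model:
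$$
\psi(z)=\frac{\phi(z)}{\Phi(z)},\qquad
h(z)=\log\frac{\Phi(z)}{1-\Phi(z)},\qquad
H(z)=h'(z)=\psi(z)+\psi(-z).
$$
The function $\psi$ is convex, and
$\psi'(z)=-\psi(z)(z+\psi(z))\in(-1,0)$ \citep{samp:1953}.
So $H$ is even and convex, with $|H'|<1$ and minimum
$H(0)=\sqrt{8/\pi}>1.59$. Note that $H(m)/\psi(m)-1=e^{h(m)}$.
For $z\ne m$ with $\psi(z)<H(m)$, let
\begin{equation}\label{eq:cmz}
c(m,z)=\frac1{z-m}\log\frac{H(m)/\psi(z)-1}{H(m)/\psi(m)-1},
\qquad\text{and put}\qquad c_*=\inf_{m,z}c(m,z).
\end{equation}

\begin{theorem}\label{thm:slope}
Let $d=1$, and let the data satisfy Assumption~\ref{as:olap} with
$\bar x_1\ne\bar x_0$. Then
$$\hat\beta_L/\hat\beta_P\ge c_*,\qquad\text{where}\quad
1.4\le c_*<1.418.$$
Every number larger than $c_*$ equals $\hat\beta_L/\hat\beta_P$ for
some such data set.
\end{theorem}

For $d>1$ we can apply Theorem~\ref{thm:slope} to the scalar predictor
$x^\tran\hat\beta_P$. In particular, if
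$\hat\beta_L=c\hat\beta_P\ne0$, then $c\ge c_*$.

\begin{theorem}\label{thm:three}
Let $d\ge1$, and let the data satisfy Assumption~\ref{as:olap}. Then
$$\Lambda_P\le
\min\Bigl\{3,\ \frac{H(\Phi^{-1}(\bar y))}{c_*}\Bigr\}\,\Lambda_L.$$
Among such data sets with $d=1$ and $\bar x_1\ne\bar x_0$, the supremum
of $\Lambda_P/\Lambda_L$ is $3$ and the infimum is $0$.
\end{theorem}

Ratios near three require very unbalanced responses. When
$\bar y=1/2$, the factor in Theorem~\ref{thm:three} is below $1.14$.

\section{Proof of Theorem~\ref{thm:slope}}\label{sec:proof}

Here we prove the inequalities. That every ratio above $c_*$ occurs is
a special case of Theorem~\ref{thm:range} below.
Direct evaluation gives $c_*\le c(3/2,-1/2)=1.4172\ldots$.

Let $z_i=\hat\alpha_P+\hat\beta_Px_i$. By~\eqref{eq:or}, the fitted
logistic predictor is $a+cz_i$ for some $a$, with
$c=\hat\beta_L/\hat\beta_P>0$. Suppose that $c<c_*$.
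Because $h'\ge H(0)>c$, there is a point $m$ with $h(m)=a+cm$.
That is where the two fitted curves cross. Define
$$
D(z,y)=\Bigl(y-\frac{e^{a+cz}}{1+e^{a+cz}}\Bigr)
-\frac{H(z)}{H(m)}\bigl(y-\Phi(z)\bigr).
$$
This is the logistic score less a multiple of the probit score, and so
the two sets of likelihood equations give
\begin{equation}\label{eq:zero}
\sum_{i=1}^n(z_i-m)D(z_i,y_i)=0.
\end{equation}
Now $D(z,1)=1/(1+e^{h(m)+c(z-m)})-\psi(z)/H(m)$ has the sign of
\begin{equation}\label{eq:signD}
H(m)/\psi(z)-1-e^{h(m)+c(z-m)}.
\end{equation}
Let $z\ne m$. If $\psi(z)\ge H(m)$, then $z<m$ and~\eqref{eq:signD} is
negative. Otherwise \eqref{eq:signD} equals
$e^{h(m)}\bigl(e^{c(m,z)(z-m)}-e^{c(z-m)}\bigr)$, which has the sign
of $z-m$ because $c<c(m,z)$. Replacing $(m,z)$ by $(-m,-z)$ turns
$D(z,1)$ into $-D(z,0)$, so $D(z,0)$ also has the sign of $z-m$.
Every term of~\eqref{eq:zero} with $z_i\ne m$ is therefore positive.
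The $z_i$ are not all equal, so we have a contradiction.

It remains to bound $c_*$ from below.

\begin{lemma}\label{lem:numeric}
The constant in~\eqref{eq:cmz} satisfies $c_*\ge1.4$.
\end{lemma}
\begin{proof}
In this proof $c=1.4$. Put
$$w_m(z)=\bigl(H(m)/\psi(z)-1\bigr)e^{-cz}\quad\text{and}\quad
V(m)=w_m(m)=e^{h(m)-cm}.$$
It is enough to show that
\begin{equation}\label{eq:goal}
(z-m)\bigl(w_m(z)-V(m)\bigr)\ge0\quad\text{for all $m$ and $z$.}
\end{equation}
For $m\le0$, the difference $w_m(z)-V(m)$ decreases in $m$. It
vanishes at $m=z$. This proves~\eqref{eq:goal} for $m,z\le0$, and
reduces the case $m\le0<z$ to $m=0$. So let $m\ge0$.
The derivative $w_m'(z)$ has the sign of the convex function
$$\gamma_m(z)=z+\bigl(1+c/H(m)\bigr)\psi(z)-c,$$
and where $w_m>0$ we have $w_m'/w_m=\gamma_m/(1-\psi/H(m))$.

First, let $z\ge m$. Then $\psi(z)/H(m)\ge\psi(z)/H(z)=1-\Phi(z)$, so
$\gamma_m(z)\ge z+\psi(z)-c\Phi(z)$. This lower bound is positive for
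$z\ge c$. It is convex on $[0,\infty)$, and at $z=1/2$ it has value
above $0.04$ and slope in $(-0.01,0)$. So it is positive on $[0,c]$
too, and~\eqref{eq:goal} holds.

Second, let $m\le0.9$, so that $\gamma_m\ge\gamma_{0.9}$. We have
$\gamma_{0.9}(0.3)>0.004$ and
$-0.02<\gamma_{0.9}'(0.3)<0<\gamma'_{0.9}(0.4)$. By convexity
$\gamma_{0.9}>0$ everywhere. Then $w_m$ is increasing,
and~\eqref{eq:goal} holds.

Third, let $m\ge0.9$ and $z<m$. Since $1+c/H(m)<1.88$ and
$\psi'(1/2)>-0.52$, the function $\gamma_m$ increases on
$[1/2,\infty)$. So the maximum of $w_m$ on $[1/2,m]$ is at an
endpoint, and we only need
\begin{equation}\label{eq:WV}
W(m)\equiv\sup_{z\le1/2}w_m(z)\le V(m)\quad\text{for }m\ge0.9.
\end{equation}
The function $W$ is convex because $H$ is, and $V$ is convex on
$[0,\infty)$ because $h$ is. To verify~\eqref{eq:WV} on an interval,
it therefore suffices to find a tangent line to $V$ that lies above
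$W$ at both endpoints. On $[0.9,1.3]$, $[1.3,1.8]$, $[1.8,2.5]$ and
$[2.5,4]$ we use the tangents at $1.1$, $1.5$, $2$ and $2.75$,
respectively. The values needed are as follows.
$$
\begin{array}{l|rrrrr}
m&0.9&1.3&1.8&2.5&4\\ \hline
H(m)&1.7718&1.9601&2.2792&2.8404&4.2257\\
z_1&&-0.3&-0.8&-1.6&-3.2\\
\gamma_m(z_1)&&0.0111&0.0073&0.0218&0.0191\\
\gamma_m(z_1+0.1)&&-0.0067&-0.0168&-0.0058&-0.0053\\
w_m(z_1)&&1.4667&2.0437&3.788&19.23\\
w_m(1/2)&1.2314&1.4151&1.7263&2.274&3.62\\ \hline
W(m)\text{ is at most}&1.232&1.471&2.048&3.82&19.5\\
\text{tangents are at least}&1.240&1.478&2.058&3.95&21.8
\end{array}
$$
In the first column $W(m)=w_m(1/2)$, by the second case. In the other
columns the signs of $\gamma_m$ place the only local maximum of $w_m$
in $[z_1,z_1+0.1]$. Between $z_1$ and that maximum, $w_m'/w_m$
decreases. So $W(m)$ is at most the larger of $w_m(1/2)$ and
$w_m(z_1)\exp\{0.1\,w_m'(z_1)/w_m(z_1)\}$, which gives the bounds
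shown. The last row uses the smaller tangent where two intervals meet.

For $m\ge4$ and $z\le1/2$, write
$$w_m(z)=\frac{(H(m)-\psi(z))e^{c\psi(z)}}{\psi(z)e^{c(z+\psi(z))}}.$$
The numerator is at most $e^{cH(m)-1}/c$. The denominator is at least
$\psi(z)-\psi'(z)\ge\psi(1/2)-\psi'(1/2)>1$. Thus
$W(m)\le e^{cH(m)-1}/c$. At $m=4$ this bound is below $98$, while
$V(4)>116$. Finally, $\log V-cH$ has derivative $H-c-cH'>0$ on
$[4,\infty)$. This completes the proof of~\eqref{eq:WV}.
\end{proof}

\section{Generalizations}\label{sec:general}

We now compare two general inverse links $F$ and $G$, with predictors
in $\real^d$.

\subsection{Assumptions}

\begin{assumption}[Link condition]\label{as:link}
The CDF $F$ has a positive and continuously differentiable density $f$
on $\real$, and both $\log F$ and $\log(1-F)$ are strictly concave.
\end{assumption}

The logistic, probit and complementary log-log models qualify.
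Some such condition is needed even for the sign. Suppose that
$(\log F)''>0$ at $F^{-1}(q)$ for some rational $q$, as happens for
the Cauchy CDF. Take $\bar y=q$, with the failures at $0$ and the
successes split evenly between $\pm1$. Then $\bar x_1=\bar x_0$, yet a
small nonzero slope improves on the best fit with slope zero.

Let $H_F=f/(F(1-F))$. The score of an observation with linear
predictor $z$ is
$$S_F(z,y)=H_F(z)\bigl(y-F(z)\bigr).$$
It is strictly decreasing in $z$, and has the sign of $2y-1$.
Since $S_F(z,1)=f(z)/F(z)$ is decreasing and integrable at $+\infty$,
we have $zS_F(z,1)\to0$ as $z\to\infty$. In the same way
$zS_F(z,0)\to0$ as $z\to-\infty$.

Under Assumptions~\ref{as:olap} and~\ref{as:link}, the log
likelihood~\eqref{eq:loglik} is strictly concave and tends to
$-\infty$ along every ray. So the MLE exists and is unique. We call
$\xi(x)=\hat\alpha_F+x^\tran\hat\beta_F$ the $F$-fit. It is the only
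affine function with
\begin{equation}\label{eq:score}
\sum_{i=1}^nA(x_i)S_F(\xi(x_i),y_i)=0\quad\text{for every affine }A.
\end{equation}
Conversely, if the design matrix has full rank and~\eqref{eq:score}
has a solution, then the signs of the scores show that
Assumption~\ref{as:olap} holds.

We call $F$ and $G$ equivalent if $G^{-1}\circ F$ is affine, that is,
if they differ only in location and scale.

\subsection{Pairs of fits from one data set}

A pair $(\xi,\zeta)$ of affine functions on $\real^d$ is
\emph{attainable} if some data set satisfying
Assumption~\ref{as:olap} has $F$-fit $\xi$ and $G$-fit $\zeta$. It is
\emph{freely attainable} if every finite data set can be enlarged to
such a data set. By~\eqref{eq:or}, the slopes in an attainable pair
are both zero, or linearly independent, or nonzero and positively
proportional. When both are zero, $F(\xi)=G(\zeta)=\bar y$. We study
the other two cases.

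For $a\in\real$ and $c>0$, say that $(a,c)$ is \emph{ordered} if there
are a number $r>0$ and a nonzero affine function $B$ on $\real$ with
\begin{equation}\label{eq:ordered}
B(z)\bigl[S_G(a+cz,y)-rS_F(z,y)\bigr]\ge0
\quad\text{for all $z\in\real$ and $y\in\{0,1\}$.}
\end{equation}

\begin{theorem}\label{thm:pairs}
Let $F$ and $G$ satisfy Assumption~\ref{as:link}, and let $\xi$ and
$\zeta$ be affine functions on $\real^d$ with nonzero slopes.
\begin{enumerate}
\item[(a)] If the slopes are linearly independent, and $F$ and $G$ are
not equivalent, then $(\xi,\zeta)$ is freely attainable.
\item[(b)] If $\zeta=a+c\xi$ with $c>0$, and $(a,c)$ is not ordered,
then $(\xi,\zeta)$ is freely attainable.
\item[(c)] If $\zeta=a+c\xi$ and $(a,c)$ is ordered, then any data set
with these fits has equality in~\eqref{eq:ordered} at every
$(\xi(x_i),y_i)$. In particular, $(\xi,\zeta)$ is not attainable if
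equality occurs for at most one value of $z$.
\end{enumerate}
\end{theorem}

For $d\ge2$, part (a) allows the slopes $(1,\dots,1,1)$ and
$(-1,\dots,-1,-2)$. So whenever two such links are not equivalent,
there are data on which they disagree about the sign of every slope
coefficient.

The proof uses two lemmas. Both concern pairs $(A,B)$ of affine
functions on $\real^d$, not both zero, such that
\begin{equation}\label{eq:obst}
A(x)S_F(\xi(x),y)+B(x)S_G(\zeta(x),y)\ge0
\quad\text{for all $x$ and $y$.}
\end{equation}
We call such a pair an obstruction.

\begin{lemma}\label{lem:free}
Suppose that $\xi$ and $\zeta$ both increase strictly along some
direction in $\real^d$. If there is no obstruction, then $(\xi,\zeta)$
is freely attainable.
\end{lemma}
\begin{proof}
Let $\wt x=(1,x^\tran)^\tran$ and $k=2d+2$, and put
$$v(x,y)=\bigl(S_F(\xi(x),y)\,\wt x,\ S_G(\zeta(x),y)\,\wt x\bigr)
\in\real^k.$$
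Let $\Sigma$ be the set of finite sums of these vectors, with
repetitions allowed. We show that $\Sigma=\real^k$.

As there is no obstruction, no closed half-space through the origin
contains all the $v(x,y)$. The convex cone that they generate is then
$\real^k$, and finitely many of them already generate it. Rounding
coefficients up to integers shows that $\Sigma$ comes within a fixed
distance $\rho$ of every point.

Next, the partial derivatives of $v(x,y)$ in $x$, over all $x$ and
$y$, span $\real^k$. Otherwise the left side of~\eqref{eq:obst} would
be constant in $x$ for each $y$, for some $(A,B)\ne(0,0)$. Send $x$ to
infinity along the given direction when $y=1$, and along the opposite
one when $y=0$. Both constants are then seen to be zero, and so
$(A,B)$ would be an obstruction. It follows that for suitable
$y_1,\dots,y_k$, the map $(x_1,\dots,x_k)\mapsto\sum_jv(x_j,y_j)$ has
a surjective derivative at some point. Hence $\Sigma$ contains a ball.
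Being closed under addition, it contains a ball of radius larger than
$\rho$. The translates of that ball by points of $\Sigma$ cover
$\real^k$, so $\Sigma=\real^k$.

Now take any data set, and add points if necessary to give it full
rank. Because $\Sigma=\real^k$, we can add further observations to
make $\sum_iv(x_i,y_i)=0$. These are the equations~\eqref{eq:score}
for both links.
\end{proof}

\begin{lemma}\label{lem:shape}
If $(A,B)$ is an obstruction, then $B\ne0$, $A=-rB$ for some $r>0$,
and
\begin{equation}\label{eq:cross}
B(x)\bigl[F(\xi(x))-G(\zeta(x))\bigr]\ge0\quad\text{for all }x.
\end{equation}
\end{lemma}
\begin{proof}
Both scores are positive for $y=1$ and negative for $y=0$. So at each
$x$, the numbers $A(x)$ and $B(x)$ are both zero or have strictly
opposite signs. Affine functions with the same zero set are
proportional, which gives the first two claims. Now
average~\eqref{eq:obst} over $y$, giving $y=1$ probability
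$F(\xi(x))$. The first term averages to zero. The second becomes
$H_G(\zeta(x))$ times the left side of~\eqref{eq:cross}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
In (a) and (b) the direction needed in Lemma~\ref{lem:free} exists, so
we only have to rule out an obstruction $(A,B)$.

In (a) we may take $\xi$ and $\zeta$ as the first two affine
coordinates on $\real^d$. The difference $F(\xi)-G(\zeta)$ takes both
signs near every point where $\zeta=G^{-1}(F(\xi))$.
By~\eqref{eq:cross}, $B$ vanishes at all those points. They lie in a
hyperplane only if $G^{-1}\circ F$ is affine, which we have excluded.

In (b), choose a line on which $\xi$ is not constant and $B$ is not
identically zero, and parameterize it by $z=\xi(x)$. By
Lemma~\ref{lem:shape}, inequality~\eqref{eq:obst} on that line
is~\eqref{eq:ordered}. So $(a,c)$ would be ordered.

In (c), the likelihood equations say that the left sides
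of~\eqref{eq:ordered} at the points $(\xi(x_i),y_i)$ sum to zero.
Each of them is therefore zero. By Assumption~\ref{as:olap}, the
$\xi(x_i)$ are not all equal.
\end{proof}

\subsection{Range of $\hat\beta_G/\hat\beta_F$}

For $0<q<1$, center the score at the $q$ quantile and rescale it:
$$S_{F,q}(t,y)=\frac{S_F(F^{-1}(q)+t,y)}{H_F(F^{-1}(q))}.$$
Then $S_{F,q}(0,y)=y-q$ for every link. Consider the inequality
\begin{equation}\label{eq:compare}
t\bigl[S_{G,q}(ct,y)-S_{F,q}(t,y)\bigr]\ge0
\quad\text{for all $q$, $t$ and $y$.}
\end{equation}
It holds for $c=0$, and for $t\ne0$ its left side is strictly
decreasing in $c$. Let $c_-$ be the supremum of the $c\ge0$ for which
it holds. Let $c_+$ be the infimum of the $c\ge0$ for which the
reverse inequality holds for all $q$, $t$ and $y$, with $c_+=\infty$
if there are none.

\begin{theorem}\label{thm:range}
Let $F$ and $G$ satisfy Assumption~\ref{as:link}. Let $d=1$, and let
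the data satisfy Assumption~\ref{as:olap} with $\bar x_1\ne\bar x_0$.
Then $c_-\le\hat\beta_G/\hat\beta_F\le c_+$. Every number strictly
between $c_-$ and $c_+$ is the ratio for some such data set.
\end{theorem}
\begin{proof}
Put $R_c(z)=G^{-1}(F(z))-cz$, so that $F(z)-G(a+cz)$ has the sign of
$R_c(z)-a$. Let $m=F^{-1}(q)$ and $t=z-m$. For $c>0$, inequality
\eqref{eq:compare} at this $q$ is~\eqref{eq:ordered} with
\begin{equation}\label{eq:choice}
a=R_c(m),\qquad B(z)=z-m,\qquad r=H_G(a+cm)/H_F(m).
\end{equation}
So by~\eqref{eq:cross}, inequality~\eqref{eq:compare} makes $R_c$
nondecreasing. In particular $c_-$ is finite, and~\eqref{eq:compare}
holds at $c_-$ by continuity.

Suppose that the fits satisfy $\zeta=a+c\xi$ with $c<c_-$. We have
$c>0$ by~\eqref{eq:or}. Since $R_{c_-}$ is nondecreasing, $R_c$ takes
every real value, and we may choose $m$ with $R_c(m)=a$. Then
\eqref{eq:ordered} holds with the choices~\eqref{eq:choice}, and it is
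strict for $z\ne m$. This contradicts Theorem~\ref{thm:pairs}(c).
The same argument with $B(z)=m-z$ rules out $c>c_+$.

Now let $c_-<c<c_+$. By Theorem~\ref{thm:pairs}(b), it suffices to
find an $a$ for which $(a,c)$ is not ordered. Suppose that there is
none. By~\eqref{eq:cross}, no function $R_c-a$ changes sign twice, and
so $R_c$ is monotone. Say that it is nondecreasing.

Fix $m$, put $a=R_c(m)$, take $B$ and $r$ from~\eqref{eq:ordered},
and call the bracket there $D(z,y)$. At a root of $B$ we have $D=0$,
by continuity. At any other point with $R_c(z)=a$,
$$D(z,y)=\bigl(H_G(a+cz)-rH_F(z)\bigr)\bigl(y-F(z)\bigr).$$
This cannot have opposite signs for $y=0$ and $y=1$, so again $D=0$.
In particular $D(m,y)=0$, and $r$ is as in~\eqref{eq:choice}.
At all remaining points $B(z)$ has the sign of $R_c(z)-a$, which is
that of $z-m$. Therefore $(z-m)D(z,y)\ge0$ for all $z$ and $y$.
As $m$ was arbitrary, \eqref{eq:compare} holds and $c\le c_-$.
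If instead $R_c$ is nonincreasing, we get $c\ge c_+$ in the same way.
Both conclusions contradict the choice of $c$.
\end{proof}

Let $F=\Phi$ and let $G$ be logistic. For $y=1$, the bracket
in~\eqref{eq:compare} has the sign of~\eqref{eq:signD}, and $y=0$ is
symmetric. So $c_-=c_*$. Points with $\psi(z)>H(m)$ violate the
reverse inequality for every $c$, and so $c_+=\infty$. This completes
the proof of Theorem~\ref{thm:slope}.

Other familiar pairs of links need not obey any bound. Let
$F(z)=1-\exp(-e^z)$ and let $G$ be logistic. As $t\to-\infty$, we have
$S_{G,q}(t,1)\to1$ while $S_{F,q}(t,1)\to1/H_F(F^{-1}(q))<1$, so
$c_-=0$. As $t\to\infty$, we have $S_{F,q}(t,0)\to-\infty$ while
$S_{G,q}$ is bounded, so $c_+=\infty$. Thus the logistic and
complementary log-log slopes can be in any positive ratio.

\subsection{Comparison of $\Lambda_F$ and $\Lambda_G$}

For $0<q<1$ and $u\in\real$, let
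$F_q(u)=F\bigl(m+u/H_F(m)\bigr)$ with $m=F^{-1}(q)$, and put
$$\ell_{F,q}(u,y)=y\log\frac{F_q(u)}q+(1-y)\log\frac{1-F_q(u)}{1-q}.$$
This is strictly concave in $u$, with value $0$ and slope $y-q$ at
$u=0$. With $q=\bar y$,
\begin{equation}\label{eq:Lambda}
\Lambda_F=\max_{A\text{ affine}}\ \sum_{i=1}^n\ell_{F,q}(A(x_i),y_i).
\end{equation}
For $s>0$, define $K_{F,q}(s)=\sup_u\{\ell_{F,q}(u,1)-su\}$, which may
be infinite.

\begin{lemma}\label{lem:three}
For rational $q\in(0,1)$ and $s>0$, there is a sequence of data sets
with $d=1$ and $\bar y=q$, satisfying Assumption~\ref{as:olap}, along
which $\Lambda_F\to K_{F,q}(s)$ for every $F$ that satisfies
Assumption~\ref{as:link}.
\end{lemma}
\begin{proof}
Place one success at $x=1$, $N$ successes at $x=-s/(N(1-q))$, and
$N_0$ failures at $x=0$. Let $N\to\infty$ with $(N+1)(1-q)=N_0q$.
Taking $A(x)=ux$ in~\eqref{eq:Lambda} gives
$\liminf\Lambda_F\ge\ell_{F,q}(u,1)-su$ for every $u$.

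For the upper bound, use $\ell_{F,q}(u,1)\le K_{F,q}(s)+su$ at $x=1$,
and $\ell_{F,q}(u,1)\le(1-q)u$ at the other successes. The slope of
$A$ cancels, leaving
$$\Lambda_F\le K_{F,q}(s)
+\sup_a\bigl\{N_0[\ell_{F,q}(a,0)+qa]+(s-1+q)a\bigr\}.$$
The function in square brackets is strictly concave, with maximum $0$
at $a=0$. So the supremum tends to zero.
\end{proof}

\begin{theorem}\label{thm:lr}
Let $F$ and $G$ satisfy Assumption~\ref{as:link}, and let $C>0$.
The inequality $\Lambda_F\le C\Lambda_G$ holds for all data sets with
$\bar y=q$ that satisfy Assumption~\ref{as:olap}, in every dimension,
if
\begin{equation}\label{eq:persp}
\ell_{F,q}(u,y)\le C\,\ell_{G,q}(u/C,y)
\quad\text{for all $u$ and $y$.}
\end{equation}
For rational $q$ this condition is also necessary, even when only
$d=1$ is considered.
\end{theorem}
\begin{proof}
Sufficiency follows from~\eqref{eq:Lambda}, because $A/C$ is affine
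when $A$ is. For necessity, Lemma~\ref{lem:three} gives
$K_{F,q}\le CK_{G,q}$. Given $u$, let $s>0$ be the slope of
$\ell_{G,q}(\cdot,1)$ at $u/C$. Then
\begin{equation}\label{eq:dual}
\ell_{F,q}(u,1)\le K_{F,q}(s)+su\le CK_{G,q}(s)+su
=C\,\ell_{G,q}(u/C,1).
\end{equation}
For $y=0$, exchange successes and failures, and replace $F(z)$ and
$G(z)$ by $1-F(-z)$ and $1-G(-z)$.
\end{proof}

Thus the best constant for all dimensions is already forced by scalar
predictors that take three values.

\section{Proof of Theorem~\ref{thm:three}}\label{sec:three}

Fix $q=\Phi(m)$, write $H$ for $H(m)$, and drop the subscript $q$.
Both links are symmetric, so it is enough to check~\eqref{eq:persp}
for $y=1$ and all $m$. The slopes of $\ell_L(\cdot,1)$ lie in $(0,1)$.
By~\eqref{eq:dual}, we need $K_P(s)\le CK_L(s)$ for $0<s<1$, both for
$C=H/c_*$ and for $C=3$.

Define $z$ by $\psi(z)=sH$. Then
\begin{align*}
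K_P(s)&=\log\bigl(\Phi(z)/q\bigr)+(m-z)\psi(z),\\
K_L(s)&=s\log\frac s{1-q}+(1-s)\log\frac{1-s}q.
\end{align*}
Both vanish at $s=1-q$, where $z=m$. Their derivatives in $s$ are
$-H(z-m)$ and $-c(m,z)(z-m)$, where
\begin{equation}\label{eq:split}
c(m,z)(z-m)=\log\Bigl(1+\frac{\psi(m)-\psi(z)}{qH}\Bigr)
+\log\frac{\psi(m)}{\psi(z)}.
\end{equation}
So $K_P(s)\le CK_L(s)$ whenever $Cc(m,z')\ge H$ for all $z'$ between
$m$ and $z$. This proves the bound with $C=H/c_*$.

We use the standard inequalities $t<\psi(-t)<t+1/t$ for $t>0$.
They give $H(3.9)<4.2$, so Lemma~\ref{lem:numeric} proves the bound
with $C=3$ when $|m|\le3.9$. Now let $M=|m|>3.9$. Then
$H\le M+2/M\le1.14M$. Note that both terms on the right
of~\eqref{eq:split} have the sign of $z-m$. There are three cases.

First, let $m<0$. Then $qH\le0.4e^{-M^2/2}$, and $|\psi'|\ge2/\pi$ on
$(-\infty,0]$. Put $t=z-m$. For $t<0$, the first term
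in~\eqref{eq:split} is at most $te^{M^2/2}$. For $0<t\le1$, it is at
least $\log(1+te^{M^2/2})\ge tM^2/2$. Either way
$c(m,z)\ge M^2/2\ge H/3$. For $t>1$, the first term is at least
$M^2/2$ and the second is at least $z_+^2/2$, where $z_+=\max(z,0)$.
Hence
$$3c(m,z)\,t\ge1.5(M^2+z_+^2)\ge1.14M(M+z_+)\ge Ht.$$
So $3c(m,z)\ge H$ throughout.

Second, let $m>0$ and $z\ge-m/2$. By~\eqref{eq:split}, $c(m,z)$ is at
least $\log(\psi(m)/\psi(z))/(z-m)$. This is the average of the
increasing function $v+\psi(v)$ between $m$ and $z$, so it is smallest
at $z=-m/2$. Since $\log(\sqrt{2\pi}\,qm/2)>1.5$,
$$3c(m,z)\ge\frac2m\log\frac{\psi(-m/2)}{\psi(m)}
\ge\frac2m\Bigl(\frac{m^2}2+1.5\Bigr)\ge H.$$

Third, let $m>0$ and $z<-m/2$. Here we compare $K_P$ and $K_L$
directly. We have $\psi(z)>m/2$, so $0.43<s<1$. Using
$\Phi=\phi/\psi$ and $-z^2/2-z\psi(z)\le\psi(z)^2/2$, we get
\begin{align*}
K_P(s)&\le m\psi(z)+\psi(z)^2/2-\log\bigl(\sqrt{2\pi}\,q\psi(z)\bigr)\\
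&\le s(mH+H^2/2)-1.5\ \le\ s(1.5m^2+4.2)-1.5.
\end{align*}
Since $1-q\le\phi(m)/m$,
$$3K_L(s)\ge-3s\log(1-q)-3\log2\ge s(1.5m^2+6.8)-2.1.$$
Therefore $3K_L(s)-K_P(s)\ge2.6s-0.6>0$. This proves the inequality in
Theorem~\ref{thm:three}.

For sharpness, take $z=-m$, which corresponds to $s=q$. Then
$$K_P(q)=2m\psi(-m)-h(m)\quad\text{and}\quad K_L(q)=(2q-1)h(m).$$
As $q\to1$ through rational values, these are asymptotic to $3m^2/2$
and $m^2/2$. By Lemma~\ref{lem:three}, the supremum of
$\Lambda_P/\Lambda_L$ is $3$. For $s>1$, we have $K_L(s)=\infty$ while
$K_P(s)$ is finite. So by the same lemma the infimum is $0$.

\end{document}
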